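# Optimal time complexity of in-memory solution of linear systems with linear circuits

Claude

*Autonomous unpublished manuscript*

*Abstract*—Crosspoint resistive memory arrays with amplifier feedback are often said to solve $Ax=b$ in a time independent of the size $N$. Existing estimates concern particular circuits. We determine the worst-case time of the best circuit. We allow any linear network of resistors, grounded capacitors, clocked switches and single-pole operational amplifiers of gain-bandwidth product at most $\omega$. Conductances must be affine in the positive and negative parts of the entries of $A$, and the spread of component values must be at most $\exp(N^{o(1)})$. For positive-definite matrices with spectrum in $[1/\kappa,1]$ and relative error $\epsilon$, the optimal time is asymptotic to $\sqrt\kappa\,\ln N\,\ln(1/\epsilon)/(8\omega)$ as $N$, $\kappa$ and $1/\epsilon$ grow. For general matrices with singular values in $[1/\kappa,1]$, it is asymptotic to $\kappa\ln N\ln(1/\epsilon)/(4\omega)$. With exact, noiseless components, a clocked circuit of $4N$ amplifiers attains these times, and an unclocked feedback circuit attains them within a constant factor. In this model, constant time is impossible for dense matrices even at $\kappa=2$. Under the same mapping of $A$, a lower bound of the same form holds for amplifiers of bounded regeneration rate in arbitrary lumped passive networks, up to an additive term set by the terminal impedances.

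## I. INTRODUCTION

Linear systems are the inner step of much of scientific computing and data analysis, and in-memory computing offers to solve them by physical relaxation. A crosspoint array stores $A$ as conductances, operational amplifiers (OAs) close a loop around it, and the voltages settle at $A^{-1}b$ [1]. Sun *et al.* [2] showed that this circuit takes time $O(\lambda_{M,\min}^{-1}\log(1/\epsilon))$, where $\lambda_{M,\min}$ is the least eigenvalue of a row-normalized version of $A$. The size $N$ does not appear explicitly. Later work treated regression circuits [3], block-matrix circuits [4], open-loop multiplication [5] and the fastest modes of follower networks [6]. A recent survey describes closed-loop solvers as running in constant time [7].

Each of these analyses concerns a given family of circuits, so the time complexity of the problem itself has remained open. A dense signed matrix of unit norm can have absolute row sums of order $\sqrt N$. The row normalization then turns the estimate of [2] into $O(\kappa\sqrt N\log(1/\epsilon))$, where $\kappa$ is the condition number. Could another topology remove the dependence on $N$, or on $\kappa$? Lower bounds for iterative algorithms do not decide this. A resistor network solves its own Laplacian system with no amplifier delay, and it can pass a signal through any number of copies of the array.

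Here we answer the question for linear circuits of resistors, grounded capacitors, switches and OAs. We assume that the matrix is mapped directly to conductances and that the spread of component values is at most $\exp(N^{o(1)})$; Section II defines both conditions. As $N,\kappa,1/\epsilon\to\infty$, the optimal worst-case times for normalized positive-definite (PD) and general matrices are

$$
\tau^*_{\rm PD}\sim\frac{\sqrt\kappa\,\ln N\,\ln(1/\epsilon)}{8\omega},
\qquad
\tau^*_{\rm general}\sim\frac{\kappa\,\ln N\,\ln(1/\epsilon)}{4\omega}.
\tag{1}
$$

The lower bound holds for every topology and clock schedule, and an explicit circuit attains it. We also give an unclocked circuit that is optimal within a constant factor. Section IV extends the lower bound to floating capacitors, inductors and transformers, for amplifiers of bounded regeneration rate.

The lower bound rests on one observation. An eigenvalue $\lambda$ of a dense matrix can be moved by order one while each conductance changes by a fraction of order $N^{-1/2}$. The output is therefore an analytic function of $\lambda$ in a very large disc, and amplifier bandwidth limits its size there. Such a function is close to a polynomial of low degree, which cannot approximate $1/\lambda$. Continuation to complex conductances is a classical tool for composite materials [8]. We use it to bound computing time.

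## II. RESISTIVE MEMORY CIRCUITS

*Matrices.* Fix $\kappa\ge2$, $0<\epsilon\le1/2$ and $1\le\rho\le\sqrt N$. A real $N\times N$ matrix is *admissible* if its entries lie in $[-1,1]$ and its absolute row and column sums are at most $\rho$. We consider two classes:

- $\mathcal P$, the admissible symmetric matrices with eigenvalues in $[1/\kappa,1]$;
- $\mathcal G$, the admissible matrices with singular values in $[1/\kappa,1]$.

For $\rho=\sqrt N$, admissibility follows from the spectral condition, so all dense matrices with these spectra are included. Put

$$
\gamma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ \text{ for }\mathcal P,
\qquad
\gamma=\frac12\ln\frac{\kappa+1}{\kappa-1}\ \text{ for }\mathcal G.
\tag{2}
$$

In both cases $\gamma<2$. For large $\kappa$ we have $\gamma\sim2/\sqrt\kappa$ and $\gamma\sim1/\kappa$, respectively.

*OA circuits.* The *sources* of a circuit are the ground, the input nodes held at $\pm b_i$, and the OA outputs. All other nodes are *free*. Resistors may join any two nodes, and a free node may have a capacitor to ground. As in [2], an OA draws no input current and has a single pole:

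$$
\dot v=\omega'(u^+-u^-)-\omega_0v,\qquad 0<\omega'\le\omega,\quad\omega_0\ge0.
\tag{3}
$$

Here $u^\pm$ are the voltages of any two nodes, and $\omega'/\omega_0$ is the DC gain. Switches are represented by letting the conductances change at finitely many instants. The topology, capacitors, OAs and switching instants may depend on $N,\rho,\kappa,\epsilon$, but not on $A$ or $b$. All capacitor voltages and OA outputs start at zero.

*Direct mapping.* Write $A=A^+-A^-$ for the entrywise positive and negative parts. In each clock phase, each conductance must be an affine function of the numbers $A^\pm_{ij}$ that is nonnegative for all admissible $A$. This covers fixed resistors, any number of copies of $A^\pm$ and their transposes, offset mappings such as $(1\pm A_{ij})/2$, and resistors that equalize row sums. Some restriction of this kind is needed, since otherwise one could program $A^{-1}$.

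*Spread.* A circuit has *spread* at most $\Lambda\ge1$ if there is a number $G$ such that, for every matrix in the class and in every phase:

1. the sum of all conductances is at most $G$;
2. every capacitor satisfies $\omega C\ge G/\Lambda$;
3. every free node without a capacitor is joined to a source, or to a node with a capacitor, by a path of resistance at most $\Lambda/G$.

For example, take $n$ components and no disconnected nodes, with all nonzero conductances and values $\omega C$ in a fixed range of ratio $r$. Then the spread is at most $n^2r$.

*Computing time.* The output $x(t)$ consists of $N$ designated node voltages. A circuit *solves the class in time* $\tau$ if

$$
\|x(\tau)-A^{-1}b\|_2\le\epsilon\|A^{-1}b\|_2
\tag{4}
$$

for every $A$ in the class and every $b$. The lower bounds use (4) at this single instant, so they do not assume stability. The circuits we construct satisfy (4) at all later times as well.

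## III. TIME COMPLEXITY OF SOLVING LINEAR SYSTEMS

### A. Reduction to One Complex Variable

Let $K=[1/\kappa,1]$ for $\mathcal P$, and $K=[-1,-1/\kappa]\cup[1/\kappa,1]$ for $\mathcal G$. A *test line of radius* $R\ge1$ consists of a nonzero vector $b$ with entries in $\{0,\pm1\}$ and admissible matrices $A(\lambda)$, $-R\le\lambda\le R$, such that:

- $A^+(\lambda)$ and $A^-(\lambda)$ are affine in $\lambda$;
- $A(\lambda)b=\lambda b$;
- $A(\lambda)$ belongs to the class for $\lambda\in K$.

For $\rho\ge32$ there is a test line of radius $R=\rho/16$. Let $m=4^p$ be the largest power of 4 not exceeding $\rho^2$, so that $\rho/2<\sqrt m\le\rho$. With $J_m$ the all-ones matrix, put $S=(J_4/2-I_4)^{\otimes p}$. This matrix is symmetric and orthogonal, has entries $\pm1/\sqrt m$, and fixes the all-ones vector. Define

$$
A(\lambda)=\Big(\frac34I_m+\frac14S-\frac{1-\lambda}{m}J_m\Big)\oplus I_{N-m},
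\tag{5}
$$

and let $b$ consist of $m$ ones followed by zeros. Then $A(\lambda)b=\lambda b$, and the other eigenvalues are $1/2$ or $1$.

For $|\lambda|\le R$ we have $|1-\lambda|\le1+\sqrt m/8\le\sqrt m/4$. The term containing $J_m$ is thus entrywise no larger than $S/4$ in absolute value. Hence no entry changes sign, and $A^\pm(\lambda)$ are affine. In the first block, the diagonal entries lie in $(0,1)$ and the others have absolute value at most $1/(2\sqrt m)$. The absolute row sums are at most $1+\sqrt m/2\le\rho$, so (5) is a test line.

On any test line, a directly mapped conductance is affine and nonnegative on $[-R,R]$. It therefore has the form

$$
g(\lambda)=g(0)\,(1+a\lambda/R),\qquad -1\le a\le1,
\tag{6}
$$

where $g(0)$ and $a$ depend on the resistor and the phase. We discard conductances that vanish identically, and use (6) to define the circuit equations for complex $\lambda$. All remaining conductances have positive real part when $|\lambda|<R$. Put

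$$
f(\lambda)=b^{T}x(\tau;\lambda)/\|b\|_2^2 .
$$

By (4) and the Cauchy–Schwarz inequality,

$$
|1-\lambda f(\lambda)|\le\epsilon\qquad(\lambda\in K).
\tag{7}
$$

**Lemma 1.** *Let $K'\subset[-h,h]$ be compact and let $R'\ge2h$. Suppose that $f$ is holomorphic with $|f|\le M$ in $|\lambda|<R'$, and that $|1-\lambda f|\le\epsilon$ on $K'$. If every polynomial $r$ of degree at most $k$ with $r(0)=1$ satisfies $\max_{K'}|r|\ge2\epsilon$, then*

$$
M\ge\frac{\epsilon}{2h}\Big(\frac{R'}{h}\Big)^k .
$$

*Proof.* Let $P$ be the Taylor polynomial of $f$ of degree $k-1$, with $P=0$ if $k=0$. Cauchy's estimates give $|f-P|\le2M(h/R')^k$ on $[-h,h]$. Taking $r=1-\lambda P$ gives $2\epsilon\le\epsilon+2hM(h/R')^k$. ∎

On $[1/\kappa,1]$, the least possible value of $\max|r|$ is the Chebyshev value $1/\cosh(k\gamma)\ge e^{-k\gamma}$ [9]. For $\mathcal G$, the even part of $r$ is a polynomial of degree at most $k/2$ in $\lambda^2\in[\kappa^{-2},1]$. This gives $\max_K|r|\ge e^{-k\gamma}$ again. For both classes, Lemma 1 therefore applies with $K'=K$, $h=1$ and

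$$
k=\Big\lfloor\frac1\gamma\ln\frac1{2\epsilon}\Big\rfloor .
\tag{8}
$$

### B. Lower Bound for All OA Circuits

With positive conductances, the passive part of a circuit only averages voltages. With complex conductances it can have voltage gain. The next lemma shows that this gain stays close to 1 in a disc that is smaller than the original one by only a logarithmic factor.

**Lemma 2.** *Consider an OA circuit of spread at most $\Lambda$ on a test line of radius $R$, and let $0<\eta\le1$. In the disc*

$$
|\lambda|<R_1:=\frac{\eta R}{4\ln(24\Lambda)},
$$

*the function $f$ is holomorphic and satisfies $|f|\le\exp(\eta+2e^\eta\omega\tau)$.*

*Proof.* Put $\sigma=2e^\eta\omega$. Let $g^0=g(1/2)$ denote the conductances for $A(1/2)$, which belongs to the class. For $|\lambda|\le R/2$, (6) gives

$$
\operatorname{Re}g(\lambda)\ge g^0/3,\qquad|g(\lambda)|\le3g^0 .
\tag{9}
$$

In Steps 1 and 2 we drive the passive network with arbitrary continuous complex source waveforms. They do not depend on $\lambda$, and they have modulus at most $e^{\sigma t}$ on $[0,\tau]$.

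*Step 1: a crude bound for $|\lambda|\le R/2$.* Let $u$ be the vector of node voltages, and let $F$ be a set of free nodes. Let $w$ equal $u$ on $F$ and zero elsewhere. Write $\nabla_e$ for the difference across resistor $e$. Multiplying Kirchhoff's current law at each $i\in F$ by $\bar u_i$ and summing gives

$$
\sum_{i\in F}C_i\dot u_i\bar u_i=-\sum_eg_e\,\nabla_eu\;\overline{\nabla_ew},
$$

where $C_i=0$ at a node without a capacitor. Suppose that $|u_j|\le V$ outside $F$, and put $D^2=\sum_eg^0_e|\nabla_ew|^2$. Every resistor that touches $F$ has $|\nabla_e(u-w)|\le V$. By (9) and Cauchy–Schwarz,

$$
\operatorname{Re}\sum_{i\in F}C_i\dot u_i\bar u_i\le-\tfrac13D^2+3\sqrt G\,VD\le7GV^2 .
\tag{10}
$$

First let $F$ contain all free nodes, so that $V=e^{\sigma t}$. Integrating (10) shows that each capacitor voltage satisfies

$$
|u_i(t)|^2\le\frac{7G}{\sigma C_i}e^{2\sigma t}\le7\Lambda e^{2\sigma t}.
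$$

Next let $F$ contain only the free nodes without capacitors. The left side of (10) vanishes, so $D\le9\sqrt G\,V$. Cauchy–Schwarz along the path in the definition of spread gives

$$
|u_i|\le\sqrt{\Lambda/G}\;D\le9\sqrt\Lambda\,V\qquad(i\in F).
$$

With $V=\sqrt{7\Lambda}\,e^{\sigma t}$, every node voltage is at most $24\Lambda e^{\sigma t}$ in modulus.

The case $V=0$ shows that the nodes without capacitors are uniquely determined by the other nodes. Both the passive network and the full circuit thus reduce to linear differential equations whose coefficients are holomorphic in a neighborhood of $|\lambda|\le R/2$. Their solutions are holomorphic in $\lambda$.

*Step 2: interpolation.* For real $\lambda\in[-R/2,R/2]$ the conductances are positive. A free node without a capacitor is then at a weighted average of its neighbors' voltages, and a capacitor voltage moves toward such an average. The maximum principle, applied to $\operatorname{Re}(e^{\mathrm i\theta}u)$ for every $\theta$, gives $|u_i(t)|\le e^{\sigma t}$.

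For fixed $i$ and $t$, the holomorphic function $e^{-\sigma t}u_i(t;\lambda)$ is therefore bounded by $24\Lambda$ on the disc $|\lambda|\le R/2$, and by 1 on its real diameter. Put $\zeta=2\lambda/R$. In either half-disc, the harmonic measure of the semicircle is

$$
\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le\frac4\pi\arcsin|\zeta|\le2|\zeta| .
$$

The two-constants theorem [10], which is the maximum principle applied to $\ln|u_i|$, gives

$$
|u_i(t;\lambda)|\le(24\Lambda)^{4|\lambda|/R}e^{\sigma t}\le e^{\eta}e^{\sigma t}\qquad(|\lambda|<R_1).
\tag{11}
$$

*Step 3: closing the loop.* Fix $\lambda$ with $|\lambda|<R_1$. Inequality (11) holds for all source waveforms with the stated bound, so by linearity it applies to a multiple of those produced by the full circuit at this $\lambda$. Let $W<\infty$ be the largest value of $e^{-\sigma t}|u_j(t)|$ over all sources $j$ and $t\in[0,\tau]$. By (11), every node voltage is at most $e^\eta We^{\sigma t}$ in modulus. By (3), each OA output satisfies

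$$
|v(t)|\le2\omega e^\eta W\int_0^te^{\sigma t'}dt'=W(e^{\sigma t}-1).
$$

The inputs have modulus at most 1, so $W\le\max\{1,W(1-e^{-\sigma\tau})\}$. This forces $W\le1$. Finally, $|f|\le\max_i|x_i(\tau)|\le e^{\eta+\sigma\tau}$. ∎

Apply Lemmas 1 and 2 to the line (5). If $R_1\ge2$, they give $\exp(\eta+2e^\eta\omega\tau)\ge(\epsilon/2)R_1^k$. Since $2e^\eta<6$, we have proved the following.

**Theorem 1.** *Let $0<\eta\le1$, and suppose that $R_1=\eta\rho/(64\ln(24\Lambda))\ge2$. Every directly mapped OA circuit of spread at most $\Lambda$ that solves $\mathcal P$ or $\mathcal G$ in time $\tau$ satisfies*

$$
\tau\ge\frac{k\ln R_1-\ln(6/\epsilon)}{2e^\eta\omega},
\tag{12}
$$

*where $k$ is given by (8).*

For $\mathcal P$ with $\kappa=2$ and $\epsilon=0.08$ we already have $k=1$. Dense matrices then require time $\Omega(\omega^{-1}\log N)$ whenever $\ln\Lambda=N^{o(1)}$. Allowing an external readout gain $\Gamma$ would only subtract $\ln\Gamma$ from the numerator of (12).

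### C. A Clocked Circuit That Attains the Bound

Theorem 1 charges about $\ln\rho/(2\omega)$ for each degree of the Chebyshev polynomial. We now realize Chebyshev iteration [9] at this cost.

Let $T_n$ be the Chebyshev polynomials. For $\mathcal P$, put $\mu=\cosh\gamma$ and $t_n=\cosh n\gamma$. Starting from $x_0=x_{-1}=0$, iterate

$$
x_{n+1}-x_n=\beta_n(x_n-x_{n-1})+\alpha_n(b-Ax_n),
\tag{13}
$$

with $\alpha_0=(\mu+1)/\mu$, $\beta_0=1$ and, for $n\ge1$,

$$
\alpha_n=2(\mu+1)t_n/t_{n+1},\qquad\beta_n=t_{n-1}/t_{n+1}.
$$

The error polynomial is $T_n(\mu-(\mu+1)\lambda)/t_n$, so the relative error is at most $2e^{-n\gamma}$. Since $\mu t_n\le t_{n+1}\le e^\gamma t_n$, we have $0<\alpha_n\le4$ and $e^{-4}\le\beta_n\le1$. Put $z_n=x_n$.

For $\mathcal G$, apply (13) to $A^TAx=A^Tb$, replacing $\gamma$ by $2\gamma$ in the coefficients. Starting from $z_0=z_{-1}=0$, split each step in two:

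$$
z_{2n+1}=\beta_nz_{2n-1}+\alpha_n(b-Az_{2n}),\qquad z_{2n+2}=z_{2n}+A^Tz_{2n+1}.
$$

Then $z_{2n}=x_n$. For both classes, relative error $\epsilon$ is thus reached after at most $\gamma^{-1}\ln(2/\epsilon)+2$ steps of the form

$$
z_{n+1}=c_nz_{n-1}+c_n'z_n+c_n''B_nz_n+c_n'''b .
\tag{14}
$$

Here $B_n=A$ for even $n$ and $B_n=A^T$ for odd $n$. The coefficients satisfy $e^{-4}\le|c_n|\le1$ and $|c_n'|+|c_n''|+|c_n'''|\le10$.

Use OAs with $\omega'=\omega$ and $\omega_0=0$, the infinite-gain approximation also made in [2]. A *register* consists of $2N$ OAs whose outputs are $X$ and $-X$. The circuit has two registers, and only the OA inputs are switched. Four operations are available.

1. *Hold.* Grounding both inputs of every OA keeps a register constant.
2. *Negate.* Exchanging the roles of the two rails in the later switch settings changes the sign of a register at no cost.
3. *Scale.* Connect the inputs of each OA to its own output and its partner's output. Depending on the polarity, $\dot X=\pm2\omega X$. Regenerative amplification of this kind is standard in comparators [11].
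4. *Add.* Connect a free node to $X_j$ through conductance $B^+_{ij}$, to $-X_j$ through $B^-_{ij}$, and to ground through $\rho-\sum_j|B_{ij}|$. Its voltage is $(BX)_i/\rho$. Fixed dividers provide $X_i/\rho$ and $b_i/\rho$. Let $Y$ be the other register. Connect one of these nodes to opposite inputs of the two OAs for $\pm Y_i$, and ground their remaining inputs. While $X$ is held, this adds $c/\rho$ times $BX$, $X$ or $b$ to $Y$ in time $|c|/\omega$, for either sign of $c$.

One register drives arrays storing $A^\pm$, and the other drives their transposes. Before step $n$, we maintain

$$
X=z_n,\qquad Y=c_nz_{n-1}/\rho .
$$

This holds initially. Three additions, lasting at most $10/\omega$ in total, give $Y=z_{n+1}/\rho$. We then scale $Y$ up by $\rho$ and, at the same time, scale $X$ down by the factor $|c_{n+1}|/\rho$, negating it if necessary. This takes at most $(\ln\rho+4)/(2\omega)$. The invariant now holds with the registers exchanged. After the last step, the answer is held.

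All conductances are directly mapped, and their sum is $O(N\rho)$. Each row node has a resistor of conductance at least $\rho/(N+1)$ to a source. With switches of unit conductance, the spread is at most $C_0N^2$ for an absolute constant $C_0$.

**Theorem 2.** *Each of $\mathcal P$ and $\mathcal G$ is solved by a directly mapped clocked circuit with $4N$ OAs of infinite DC gain, four arrays and spread at most $C_0N^2$, in time*

$$
\tau\le\Big(\frac1\gamma\ln\frac2\epsilon+2\Big)\frac{\ln\rho+24}{2\omega}.
\tag{15}
$$

Let $\tau^*$ be the infimum of the computing times of all directly mapped OA circuits of spread at most $\Lambda$. Take $\eta=1/\ln\rho$ in Theorem 1. If $\ln\Lambda=\rho^{o(1)}$, then $\ln R_1\sim\ln\rho$. Since $\gamma<2$, we also have $k\sim\gamma^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$, and $\ln(6/\epsilon)=O(k)$. The bounds (12) and (15) therefore agree.

**Corollary (optimal time).** *Let $\rho\to\infty$ and $\epsilon\to0$, with $\Lambda\ge C_0N^2$ and $\ln\Lambda=\rho^{o(1)}$. For both classes, uniformly in $\kappa\ge2$,*

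$$
\tau^*=(1+o(1))\,\frac{\ln\rho\,\ln(1/\epsilon)}{2\gamma\omega}.
\tag{16}
$$

Setting $\rho=\sqrt N$ and letting $\kappa\to\infty$ gives (1).

### D. A One-Step Circuit of Optimal Order

The solver of [1], [2] needs no clock. We now keep this property at the cost of a constant factor. The difficulty is that the gain stages needed to restore the signal introduce a lag, which can destabilize a loop with momentum. We avoid it by using that same lag as the delay element of Polyak's heavy-ball method [12].

Use OAs with $\omega'=\omega$ and DC gain $L_0\ge2$. Feeding a fraction $1/2-1/L_0$ of the output to the inverting input gives a stage $\dot v=\omega(w-v/2)$. Through resistive dividers, $w$ can be any combination of sources whose positive weights total at most 1 and whose negative weights total at most $1/2$ in absolute value. The transfer function of the stage is $2/(1+2s/\omega)$. Put

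$$
\ell=\lceil\log_2(2\rho+2)\rceil,\qquad\varphi(s)=(1+2s/\omega)^{-\ell}.
$$

A chain of $\ell$ stages realizes $2^\ell\varphi$. If each stage receives half of the preceding signal, the chain realizes $\varphi$.

For $\mathcal P$, let $\delta=\kappa^{-1/2}$ and $q=1-\delta$. In each row, one chain produces $y=\varphi x$. A second chain, of gain $2^\ell$, has output $x$ and input

$$
2^{-\ell}\big[(1+q^2)x-q^2y+b-Ax\big].
$$

The positive weights total at most $2^{-\ell}(\rho+3)\le1$, and the negative ones at most $2^{-\ell}(\rho+1)\le1/2$. Grounded resistors complete the total conductance at each input node to $2^\ell$, so the mapping is direct. In the Laplace domain,

$$
x(s)=\varphi\,\big[(1+q^2-q^2\varphi-A)\,x(s)+b/s\big].
\tag{17}
$$

Compare this with the iteration

$$
x_{n+1}=(1+q^2-A)x_n-q^2x_{n-1}+b,\qquad x_0=x_{-1}=0 .
$$

For an eigenvalue $\lambda\in[\delta^2,1]$, define $\theta\in[0,\pi/2)$ by $2q\cos\theta=1+q^2-\lambda$. The corresponding error is multiplied after $n$ steps by

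$$
e_n=q^n\Big(\cos n\theta+(\cos\theta-q)\frac{\sin n\theta}{\sin\theta}\Big),
$$

interpreted by continuity at $\theta=0$. We have $|\cos\theta-q|\le(1-\cos\theta)+\delta$, $(1-\cos\theta)/\sin\theta\le1$ and $|\sin n\theta|\le n\sin\theta$. Hence

$$
|e_n|\le(2+n\delta)e^{-n\delta}\le2e^{-n\delta/2}.
\tag{18}
$$

The generating function $Z(\zeta)=\sum_nx_n\zeta^n$ satisfies

$$
Z=\zeta\big[(1+q^2-q^2\zeta-A)Z+b/(1-\zeta)\big].
$$

Comparison with (17) gives $x(s)=\sum_nx_n(\varphi^n-\varphi^{n+1})/s$. Let $\nu(t)$ be a Poisson variable of mean $\omega t/2$. Then $\varphi^n/s$ is the Laplace transform of $\Pr[\nu(t)\ge n\ell]$, so

$$
x(t)=\mathbb E\,x_{\lfloor\nu(t)/\ell\rfloor}.
\tag{19}
$$

The circuit is deterministic, and (19) only expresses its response as an average of iterates. A related use of Poisson clocks in accelerated optimization appears in [13]. By (18), the relative error at time $t$ is at most

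$$
2e^{\delta/2}\,\mathbb E\,e^{-\delta\nu(t)/(2\ell)}
=2e^{\delta/2}\exp\Big(-\frac{\omega t}2\big(1-e^{-\delta/(2\ell)}\big)\Big)
\le4\exp\Big(-\frac{\omega\delta t}{5\ell}\Big).
$$

The last step uses $\delta/(2\ell)\le1/4$. The $2\ell$ poles belonging to each eigenvalue satisfy $|1+2s/\omega|^\ell=q<1$, so the circuit is stable.

For $\mathcal G$, take $\delta=1/\kappa$ and use five chains per row to realize

$$
r=\varphi\,(b-Ax),\qquad x=\varphi\,\big[(1+q^2)\varphi x-q^2\varphi^3x+A^Tr\big].
$$

This is (17) for the normal equations with $\varphi^2$ in place of $\varphi$, so the same estimate holds with $2\ell$ in place of $\ell$.

**Theorem 3.** *Let $\ell=\lceil\log_2(2\rho+2)\rceil$. Directly mapped circuits with no switches and $O(N\ell)$ OAs of DC gain at least 2 satisfy (4) at all times*

$$
t\ge\frac{5\ell\sqrt\kappa}{\omega}\ln\frac4\epsilon\quad\text{for }\mathcal P,
\qquad
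t\ge\frac{10\ell\kappa}{\omega}\ln\frac4\epsilon\quad\text{for }\mathcal G.
$$

This construction also accelerates the nonnegative PD systems studied in [2]. Put $U=\operatorname{diag}\big(1/(1+\sum_jA_{ij})\big)$. The matrix $UA$ is self-adjoint for the inner product defined by $A$. Its row sums are below 1, and its eigenvalues lie in $[\lambda_{M,\min},1)$. Apply (17) to $UAx=Ub$ with $\ell=2$ and $\delta^2=\lambda_{M,\min}$, or any known positive lower bound on this eigenvalue. Multiplying the conductances at the input nodes of row $i$ by $1+\sum_jA_{ij}$ makes them affine in $A$ again. The relative error in the $A$-norm is then at most $\epsilon$ after time

$$
\frac{10}{\omega\sqrt{\lambda_{M,\min}}}\ln\frac4\epsilon .
$$

This replaces the factor $1/\lambda_{M,\min}$ of [2] by its square root.

### E. Comparison with Other Computing Paradigms

The factors $\sqrt\kappa$ and $\kappa$ are familiar from oracle complexity [14]. Dereziński, Epperly and Meyer [15] proved that randomized algorithms need $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix-vector products for PD systems and $\Omega(\kappa\log(1/\epsilon))$ for general ones; see also Shamir [16]. Muehlebach and Jordan [17] obtained a $\sqrt\kappa$ bound for continuous-time gradient methods under a normalization of time. Analog dynamics with $\sqrt\kappa$ scaling were proposed for thermodynamic hardware in [18].

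These results do not imply Theorem 1. A circuit with $N$ copies of the array can perform $N$ products at once, and oracle bounds assign no physical duration to a product. Theorem 1 permits this parallelism, places no upper limit on $\kappa$ in terms of $N$, and identifies the cost $\ln N/(4\omega)$ of each sequential product.

A digital machine with $N^2$ processors and binary adder trees performs one step of (13) in $O(\log N)$ arithmetic delays. Its time for dense systems therefore has the same order as (1). Summation by Kirchhoff's law is instantaneous, but it attenuates the signal, and restoring the signal takes as many delays, up to a constant, as an adder tree. Within our model, a worst-case advantage of in-memory computing over such a machine must lie in the constant factor, the area or the energy.

## IV. DISCUSSION

### A. Parasitics and Arbitrary Passive Networks

Theorem 1 includes wire resistance and capacitance to ground. It excludes capacitors between two ungrounded nodes, such as the device capacitance considered in [2], as well as inductors and transformers. These can provide passive voltage gain, so the maximum principle fails. A lower bound survives once the loading of the amplifiers is included.

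Say that an amplifier has *regeneration rate* at most $\sigma>0$ if there is a nonnegative quadratic function $E_a$ of its state such that

$$
\dot E_a\le P_a+2\sigma E_a,
$$

where $P_a$ is the power entering its terminals. This is a dissipation inequality [19]. Bounds of this kind on the modes of active networks go back to Thornton [20] and Kuh [21].

For a transconductor $g_m$ with terminal capacitances $C_{\rm in}$ and $C_{\rm out}$, the stored energy gives $\sigma=g_m/(2\sqrt{C_{\rm in}C_{\rm out}})$. For the OA (3) with input and output resistances $R_{\rm in}$ and $R_{\rm out}$, the choice $E_a=v^2/(2\omega\sqrt{R_{\rm in}R_{\rm out}})$ gives $\sigma=(\omega/2)\sqrt{R_{\rm in}/R_{\rm out}}$.

A *general circuit* is any finite network of such linear amplifiers, clocked switches and lumped linear passive elements, initially at rest. The matrix enters only through directly mapped resistors. Each $b_i$ is applied through a series resistance $R_s$, and the outputs are the voltages on $N$ capacitors of capacitance at least $C_L$. Put

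$$
\Gamma=(4\sigma R_sC_L)^{-1/2}.
$$

We require the circuit to be well posed for every admissible matrix, in the following sense. Let $y$ be the voltages across the programmable resistors, and let $j$ be test currents injected across them. In each phase there are state equations

$$
\dot\xi=F_1\xi+F_2j+F_3b,\qquad y=H_1\xi+H_2j+H_3b .
$$

The state $\xi$ determines the output and the total energy $E$, which includes the terms $E_a$. At a switching instant, $\xi$ undergoes a linear map that is independent of $A$ and does not increase $E$.

Take these equations at the point $\lambda=0$ of a test line, and let $Q(\lambda)$ be the diagonal matrix of programmable conductances. The source $b_i$ can deliver power at most $b_i^2/(4R_s)$. Conservation of power therefore gives

$$
\dot E\le2\sigma E+\frac{\|b\|_2^2}{4R_s}+\operatorname{Re}(j^*y)-y^*Q(0)y .
\tag{20}
$$

For real signals this is an inequality between quadratic forms in $(\xi,j,b)$. It extends to complex signals by adding the inequalities for the real and imaginary parts.

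The circuit at $\lambda$ is obtained by setting $j=-(Q(\lambda)-Q(0))y$. The last two terms of (20) then combine to $-\operatorname{Re}\,y^*Q(\lambda)y$, which is negative for $y\ne0$ and $|\lambda|<R$. If $\xi=0$ and $b=0$, then $E=\dot E=0$, so (20) forces $y=0$. Thus $I+H_2(Q(\lambda)-Q(0))$ is invertible, and the solution is holomorphic in the whole disc $|\lambda|<R$. Integrating (20) gives

$$
\frac{C_L}2\|x(\tau)\|_2^2\le E(\tau)\le\frac{\|b\|_2^2}{8\sigma R_s}e^{2\sigma\tau}.
$$

Hence $|f|\le\Gamma e^{\sigma\tau}$ in this disc. Lemma 1, applied to the line (5), now gives a bound with no restriction on size or spread.

**Theorem 4.** *Let $\rho\ge32$. Every well-posed, directly mapped general circuit with amplifiers of regeneration rate at most $\sigma$ that solves $\mathcal P$ or $\mathcal G$ in time $\tau$ satisfies*

$$
\sigma\tau\ge k\ln(\rho/16)-\ln(2\Gamma/\epsilon),
$$

*where $k$ is given by (8).*

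If $\Gamma$ is at most polynomial in $N$, dense PD systems therefore need time at least $(1-o(1))\sqrt\kappa\ln N\ln(1/\epsilon)/(4\sigma)$ as $N,\kappa,1/\epsilon\to\infty$.

### B. Sparse Nonnegative Matrices

The dependence on $\kappa$ does not require density or negative entries. For every $\rho\ge1$ and $N\ge2$,

$$
A(\lambda)=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}\oplus I_{N-2},
\qquad b=(1,-1,0,\dots,0)^T
$$

is a test line of radius 1. Apply Lemma 1 with $h=R'/2$ and $K'=[1/\kappa,h]$. Here $R'=1$ for general circuits, and $R'=1/(4\ln(24\Lambda))$ for OA circuits by Lemma 2 with $\eta=1$. We obtain $M\ge\epsilon2^{k'}$, where $k'$ is (8) for condition number $h\kappa$. If $\epsilon\le1/4$ and $h\kappa$ exceeds an absolute constant, it follows that

$$
\sigma\tau\ge c\sqrt\kappa\,\ln\frac1\epsilon-\ln\Gamma,
\qquad
\omega\tau\ge c\sqrt{\frac{\kappa}{\ln(24\Lambda)}}\,\ln\frac1\epsilon,
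$$

for general circuits and OA circuits, respectively. The constant $c>0$ is absolute. For bounded $\rho$, Theorem 3 is thus optimal among OA circuits to within a factor $O(\sqrt{\ln(24\Lambda)})$.

### C. Scope

The bounds are worst-case statements. They are compatible with constant time on special families, such as the second-order covariance matrices of [2].

The lower bounds do not cover digital preprocessing, bit slicing or nonlinear operation. Arithmetic circuits that multiply signals can invert a matrix in $O(\log^2N)$ steps for any $\kappa$ [22]. The upper bounds assume exact, noiseless components in the small-signal regime and a known bound on $\kappa$. We have not shown that the constant in Theorem 4 is attained, and the factor $\sqrt{\ln(24\Lambda)}$ for bounded row sums remains a gap.

## V. CONCLUSION

For directly mapped linear OA circuits of spread at most $\exp(N^{o(1)})$, we have determined the worst-case time needed to solve dense linear systems, including its leading constant. Asymptotically, it equals the Chebyshev degree multiplied by $\ln N/(4\omega)$, the time in which OAs can restore the attenuation of one array. No choice of topology or clock schedule improves on this. A circuit with two analog registers attains it, and a one-step feedback circuit comes within a constant factor. Further asymptotic gains must use structure in the matrix or operations outside this model.
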